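# Minimax optimal contrast weighted learning under heavy tails and outliers

Claude

*Autonomous unpublished manuscript*

Contrast weighted learning (CWL) estimates a treatment rule from pairwise comparisons of patient outcomes. It was designed for ill-distributed outcomes, but its known convergence rate is slower than $n^{-1/2}$ and does not quantify the effect of heavy tails or outliers. We determine the minimax excess risk under geometric noise and margin conditions when the contrast has only a moment of order $s>1$ and $k$ patient records are arbitrarily corrupted. CWL with a truncated contrast attains this rate, with optimal dependence on the sample size, the confidence level and $k$, and with no logarithmic factor. A trimmed validation step removes the need to know the noise, margin and moment exponents. We also prove that, for sufficiently heavy tails, untruncated CWL loses a power of $n$ on uncorrupted data for every prespecified kernel and penalty parameter.

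**KEYWORDS**
contrast function, heavy tails, individualized treatment rule, minimax rate, robustness

## 1 | INTRODUCTION

Patients often respond differently to the same therapy, so a main statistical task in personalized medicine is to learn an optimal treatment rule (OTR) from baseline characteristics. One family of methods models the outcome and derives a rule from the fitted model [1]. A second family maximizes an estimated value directly. Its best known member is outcome weighted learning (OWL) [2], which fits a weighted support vector machine (SVM). Because raw outcomes make fragile weights, Guo and Ni [3] introduced contrast weighted learning (CWL), in which each weight is an average contrast between one patient and all others.

The main theorem of Guo and Ni [3, Theorem 2] carries the OWL rate of Zhao et al [2] over to CWL. Under the geometric noise condition [4] with exponent $q$, that rate is

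$$O_p\big(n^{-2q/\{(4+\nu)q+2+(2-\nu)(1+\delta_0)\}}\big),\qquad \delta_0>0,\quad 0<\nu<2 .$$

Its exponent is below $q/\min(3q+1,2q+2)$. Wang [5] recently extended OWL theory to general losses and Matérn kernels, obtaining rates up to $n^{-1/2}$ for bounded weights. More is known in ordinary classification. With an additional margin condition [6] of exponent $\alpha$, Gaussian SVMs reach the exponent $q(1+\alpha)/\{q(2+\alpha)+1+\alpha\}$ up to an arbitrarily small loss [7, Chapter 8]. Hamm and Steinwart [8] reduced the loss to a power of $\log n$ and showed that the exponent is optimal over part of the parameter range. Chen and Feng [9] give related minimax results for transfer classification.

These results do not address the two irregularities that motivated CWL. Heavy-tailed rewards have been studied for bandits [10] and offline reinforcement learning [11]. Sharp rates under heavy tails together with corruption are available for mean estimation and regression [12–15]. To our knowledge, the corresponding rate for OTR estimation under geometric noise has not been determined, even for the difference contrast.

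This article determines that rate and shows that truncated CWL attains it. The upper bound holds for any antisymmetric contrast on any outcome space. For the unmodified estimator of Guo and Ni, with a square integrable contrast and no margin condition, the same analysis improves the rate to the optimal $n^{-q/(2q+1)}$. We also identify a range of tails in which truncation is necessary.

Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 | METHODOLOGY

### 2.1 | Contrast weighted learning

Let $Z_i=(X_i,A_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with law $P$. The covariates lie in $\mathcal X=[0,1]^p$, the treatment in $\{-1,1\}$, and the outcome in a measurable space $\mathcal Y$. The propensity score $\pi(a,x)\ge\pi_0>0$ is known, and we write $\pi_i=\pi(A_i,X_i)$. A contrast is a measurable function with $h(y,y')=-h(y',y)$.

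With $W_i=I\{A_i=d(X_i)\}$, the value of a rule $d$ is [3]

$$V(d)=E\left[\frac{W_1(1-W_2)h(Y_1,Y_2)}{\pi_1\pi_2}\right].$$

Put

$$\xi_{ij}=\frac{A_ih(Y_i,Y_j)}{\pi_i\pi_j},\qquad \delta(x)=E(\xi_{12}\mid X_1=x),\qquad d^*=\operatorname{sgn}\delta,$$

where $\operatorname{sgn}0=1$. The function $\delta$ is denoted $2\eta-1$ in [3]. Appendix A shows that

$$\mathcal E(d):=V(d^*)-V(d)=E\big[|\delta(X)|\,I\{d(X)\ne d^*(X)\}\big].\tag{1}$$

For a decision function $f$, the quantity $\mathcal E(f):=\mathcal E(\operatorname{sgn}f)$ is the excess risk $R(f)-R^*$ of [3]. For the difference contrast it is twice the usual loss in mean outcome.

Let $H_\sigma$ be the reproducing kernel Hilbert space of the kernel $\exp(-\sigma^2|x-x'|^2)$, with norm $\|\cdot\|$, and let $\phi(t)=\max(1-t,0)$. The CWL estimator $\hat f_n$ minimizes

$$\frac1n\sum_{i=1}^n|w_i|\,\phi\{\operatorname{sgn}(w_i)f(X_i)\}+\lambda\|f\|^2,\qquad w_i=\frac1{n-1}\sum_{j\ne i}\xi_{ij},\tag{2}$$

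over $H_\sigma$. Our results hold with or without an unpenalized intercept.

### 2.2 | Truncated contrasts and corrupted records

A sample is *$k$-corrupted* if at most $k$ records have been replaced by arbitrary elements of $\mathcal X\times\{-1,1\}\times\mathcal Y$. The positions and the replacements may depend on the entire clean sample.

*Truncated CWL* applies (2) to the observed records with $h$ replaced by

$$h_T=\operatorname{sgn}(h)\min(|h|,T).$$

Guo and Ni used the truncated difference in their numerical work. Here $T$ may grow with $n$, and the excess risk is always measured under the clean law and the **original** contrast $h$. The bias caused by truncation is therefore included in every bound.

### 2.3 | Tuning by trimmed validation

The following procedure takes $k$ and a confidence parameter $\tau$ as inputs.

1. On the first $\lceil n/2\rceil$ records, fit truncated CWL for every triple $(T,\sigma,1/\lambda)$ with entries in $\{2^j:0\le j\le\lceil2\log_2n\rceil\}$. Let $G$ be the number of triples, $t=\tau+2+2\log G$ and $J=k+\lceil t\rceil$.
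2. Form $N=\lfloor n/4\rfloor$ fixed disjoint pairs $(i,j)$ from the remaining records. For two fitted rules $d,d'$, compute the $N$ observed values of $\xi_{ij}\{d(X_i)-d'(X_i)\}/2$.
3. Delete the $4J$ values of largest magnitude, or all values if $4J\ge N$. Let $\hat\mu(d,d')$ be the remaining sum divided by $N$.
4. Return a fitted rule $\hat d$ that minimizes $\max_d\hat\mu(d,d')$ over $d'$.

Min-max selection from robustly estimated differences follows [14,16].

## 3 | THEORETICAL PROPERTIES OF TRUNCATED CWL

Let $\Delta(x)$ be the distance from $x$ to $\{x'\in\mathcal X:d^*(x')\ne d^*(x)\}$, with $\Delta(x)=\sqrt p$ if this set is empty. Fix $q>0$, $\alpha\ge0$, $s\in(1,\infty]$ and $K,M\ge1$. Let $\mathcal P$ be the class of laws with propensity $\pi$ that satisfy the following conditions for some version of $\delta$.

- **(C1)** *Geometric noise:* $E[|\delta(X)|\exp\{-\Delta(X)^2/t\}]\le Kt^{qp/2}$ for all $t>0$.
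- **(C2)** *Margin:* $P\{|\delta(X)|\le t\}\le Kt^\alpha$ for all $t>0$.
- **(C3)** *Moment:* $E\{|h(Y_1,Y_2)|^s\mid X_1\}\le M^s$ almost surely. For $s=\infty$, this means $|h(Y_1,Y_2)|\le M$ almost surely.

Condition (C1) is the assumption of [3]. We use the normalization of [2,4], which matches the bandwidth chosen in [3]. Condition (C2) is no restriction when $\alpha=0$. Unless stated otherwise, the constants $C,c>0$ depend only on $(p,\pi_0,q,\alpha,s,K,M)$.

### 3.1 | Convergence rate

Let $\beta=s/(s-1)$, with $\beta=1$ for $s=\infty$, and let $\gamma=\max(\beta,2)$. Define

$$\frac1\rho=\frac1q+\frac{\alpha+\gamma}{1+\alpha},\qquad r=r(n,\tau,k)=\max\left\{n^{-\rho},\ \Big(\frac\tau n\Big)^{\frac{1+\alpha}{\alpha+\gamma}},\ \Big(\frac kn\Big)^{\frac{1+\alpha}{\alpha+\beta}}\right\}.\tag{3}$$

**Theorem 1** (Convergence rate). *Let $P\in\mathcal P$, $n\ge2$, $1\le\tau\le n$ and $0\le k\le n$. Choose*

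$$T=Mr^{-(\beta-1)/(1+\alpha)},\qquad \sigma=r^{-1/(qp)},\qquad \lambda=r^{1+1/q}.\tag{4}$$

*With probability at least $1-e^{-\tau}$, simultaneously for every $k$-corruption of the sample, truncated CWL satisfies*

$$R(\hat f_n)-R^*\le C\,r(n,\tau,k).$$

*The same holds if each of $T$, $\sigma$ and $1/\lambda$ is multiplied by a number in $[1,2]$.*

The choice (4) keeps the relation $\sigma=\lambda^{-1/\{(q+1)p\}}$ used in [3]. For fixed $\tau$, the theorem includes these cases.

| Setting | Order of the excess risk |
|---|---|
| $\alpha=0$, $s\ge2$ | $n^{-q/(2q+1)}+(k/n)^{1-1/s}$ |
| $\alpha=0$, $1<s<2$ | $n^{-q(s-1)/(qs+s-1)}+(k/n)^{1-1/s}$ |
| $\alpha\ge0$, bounded contrast | $n^{-q(1+\alpha)/\{q(2+\alpha)+1+\alpha\}}+k/n$ |

For $s\ge2$ and $k=0$, the exponent is the one known from classification [7,8], now obtained for unbounded, dependent weights and without a logarithmic factor. For every $s>1$, we have $\rho\to1$ as $q,\alpha\to\infty$. Rates faster than $n^{-1/2}$ are thus possible even with infinite variance.

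For the win indicator, $T=M=1$ and no truncation occurs. The proof then shows that the tuning for $k=0$ gives the bound $C\{r(n,\tau,0)+k/n\}$ for all $k$ at once. Unbounded contrasts can also be left untruncated in the following cases.

**Corollary 1** (Unmodified CWL). *Let $k=0$ and $T=\infty$, and take $\sigma,\lambda$ from (4) with $r=n^{-\rho}$. Then $R(\hat f_n)-R^*=O_p(n^{-\rho})$ in either of these cases:*

*(a) $\alpha=0$, (C1) holds, and $E|h(Y_1,Y_2)|^s\le M^s$ with $1<s\le2$;*

*(b) $P\in\mathcal P$ and $s\ge2+\alpha$.*

For example, when $q=1$ and $s=2$, part (a) replaces the exponent below $1/4$ in [3] by $1/3$.

The proofs are in Appendices A and B. They use the offset idea [17] of subtracting a variance term from the empirical process, together with Hoeffding's representation of U-statistics [18]. The main step is to chain through nonnegative increments. The variance offsets then add up exactly, which avoids logarithmic losses even when $T$ grows.

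### 3.2 | Minimax lower bound

**Theorem 2** (Lower bound). *Let $\mathcal Y\subset\mathbb R$ have at least two points. Let the contrast $h$ be nondecreasing in its first argument, with $h(y,y')>0$ for $y>y'$. If $s<\infty$, assume also that $h(\cdot,y_0)$ takes every positive value for some $y_0$.*

*For all sufficiently large $K$ and $M$, there is $c>0$, which may also depend on $h$, with the following property. For all $3\le\tau\le n$ and $0\le k\le n$, and every estimated rule $\hat d$, there are $P\in\mathcal P$ and a $k$-corruption such that*

$$\Pr\{\mathcal E(\hat d)\ge c\,r(n,\tau,k)\}>e^{-\tau}.$$

For $s=\infty$, this covers every contrast admitted in [3]. For finite $s$, it covers the difference and log ratio contrasts. None of the three terms in (3) can therefore be improved by any method. The proof, in Appendix C, uses standard testing inequalities [19] and a total variation argument for contamination as in [20].

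### 3.3 | Adaptivity

**Theorem 3** (Adaptivity). *Let $P\in\mathcal P$, $n\ge8$, $1\le\tau\le n$ and $0\le k\le n$. Suppose the sample is $k$-corrupted and the observed training records are independent of the clean validation records. Then, with probability at least $1-e^{-\tau}$, the rule of Section 2.3 satisfies $\mathcal E(\hat d)\le C\,r(n,\tau,k)$.*

The procedure uses none of $q,\alpha,s,K,M$. The independence condition holds whenever the corruption of a record depends only on that record, earlier records and external randomness. The corruption constructed for Theorem 2 is of this kind, so the rate is still optimal under this condition. Appendix D gives the proof.

### 3.4 | Necessity of truncation

One corrupted outcome can dominate (2) when the contrast is unbounded. The next result shows that truncation can be needed even on clean data and at a fixed confidence level. Put $\bar q=\max(q,1)$ and

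$$\frac1{\rho_0}=\frac{\alpha+\beta}{1+\alpha}+\frac{\alpha(\beta-1)}{(1+\alpha)\bar q}.$$

**Theorem 4** (Necessity of truncation). *Let $h(y,y')=y-y'$ on $\mathbb R$, $\pi\equiv1/2$, $k=0$ and $1<s<2$, and let $K,M$ be sufficiently large. Let $\hat f_n$ be the untruncated estimator (2) with any nonrandom kernel and $\lambda>0$, both allowed to depend on $n$. Suppose ties are broken using only the objective function. Then, for all large $n$,*

$$\sup_{P\in\mathcal P}\Pr\{\mathcal E(\hat f_n)\ge cn^{-\rho_0}\}\ge c .$$

*Moreover, $\rho_0<\rho$ exactly when*

$$s<1+\frac{\alpha}{1+\alpha}\min(q,1).$$

For instance, if $q=\alpha=1$ and $s=5/4$, truncated CWL attains $n^{-1/4}$, whereas untruncated CWL cannot beat $n^{-1/5}$. Least squares regression is also known to lose rate under heavy tails [21]. The proof is in Appendix E.

## 4 | DISCUSSION

These results give a precise form to the robustness that motivated CWL. With a bounded contrast, each corrupted record costs $O(1/n)$ in excess risk. With an unbounded contrast, truncation attains the best possible rate for the original target, and the fit remains a single weighted SVM.

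Some questions remain. As in the theory of [3], the propensity score is taken to be known. The adaptive procedure needs an upper bound on the number of corrupted records and the independence condition of Theorem 3. Theorem 4 does not cover cross-validated tuning, and we have not determined the exact rate of untruncated CWL outside the cases of Corollary 1. The constants are not optimized, and we have not studied the procedure numerically.

## APPENDIX A. EXCESS RISK AND AN ORACLE INEQUALITY

Let $H_{12}=h(Y_1,Y_2)/(\pi_1\pi_2)$. Antisymmetry gives $EH_{12}=E(W_1W_2H_{12})=0$. Since $W_1=\{1+A_1d(X_1)\}/2$, we obtain $V(d)=E\{\delta(X)d(X)\}/2$. This proves (1).

In Appendices A and B, let $\sigma\ge1$ and $m=\sigma^p$. Write $\bar f$ for $f$ clipped to $[-1,1]$, $P_Xg$ for $\int g\,dP_X$, and $\mathcal N(\epsilon,\cdot)$ for covering numbers in the supremum norm. We use two standard facts.

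- The space $H_\sigma$ on $\mathbb R^p$ consists of the continuous $L_2$ functions for which
$$\|f\|^2=c_p\sigma^p\int|\mathcal Ff(\omega)|^2e^{|\omega|^2/(4\sigma^2)}\,d\omega\tag{A1}$$
is finite, where $\mathcal F$ is the Fourier transform [22, Theorem 10.12].
- The unit ball of $C^{2p}([0,1]^p)$ has $\log\mathcal N(\epsilon)\le C\epsilon^{-1/2}$ [23, Theorem 2.7.1].

**Lemma 1** (Entropy). *For $R\ge0$ and $0<\epsilon\le1$, the class $\{\overline{f+a_0}:\|f\|\le R,\ a_0\in\mathbb R\}$ on $\mathcal X$ has $\log\mathcal N(\epsilon)\le C(m+\sqrt mR)\epsilon^{-1/2}$.*

*Proof.* Put $F(z)=f(z/\sigma)$. By (A1), the norm of $F$ in the Sobolev space $W^{3p,2}(\mathbb R^p)$ is at most $CR$. Cover $[0,\sigma]^p$ by $m'=\lceil\sigma\rceil^p\le2^pm$ unit cubes $Q$ with disjoint interiors. The Sobolev embedding on each cube gives

$$\sum_Q\|F\|_{C^{2p}(Q)}^2\le CR^2 .$$

Let $a_Q=1+\lfloor\|F\|_{C^{2p}(Q)}\rfloor$. By the Cauchy–Schwarz inequality, $\sum_Qa_Q\le S:=\lceil m'+C\sqrt{m'}R\rceil$. There are at most $\binom S{m'}\le2^S$ such vectors $(a_Q)$. For each vector, covering cube by cube costs entropy at most $C\sum_Q(a_Q/\epsilon)^{1/2}\le CS\epsilon^{-1/2}$.

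Since $\|f\|_\infty\le R$, only intercepts with $|a_0|\le R+1$ are needed. Discretizing them adds at most $\log\{C(R+1)/\epsilon\}$. Clipping does not increase distances. ∎

**Lemma 2** (Monotone chaining). *Let $|\psi(Z_1,Z_2)|\le\Lambda$ and $v(x)=E(\psi^2\mid X_1=x)$. Define*

$$U(g)=\frac1{n(n-1)}\sum_{i\ne j}\psi(Z_i,Z_j)g(X_i),\qquad D(g)=EU(g)-U(g)-\frac{P_X(vg)}\Lambda .$$

*(a) If $0\le g\le a$, then $\Pr\{D(g)>3\Lambda at/n\}\le e^{-t}$ for all $t>0$.*

*(b) Let $\mathcal G$ be a class of $[0,1]$-valued functions with $\log\mathcal N(\epsilon,\mathcal G)\le S\epsilon^{-1/2}$ for $0<\epsilon\le1$, where $S\ge1$. With probability at least $1-e^{-t}$, every $g\in\mathcal G$ satisfies $D(g)\le C\Lambda(S+t)/n$.*

*Proof.* (a) Put $W=\psi g(X_1)$ and $\theta=1/(\Lambda a)$. Then $|\theta W|\le1$ and $\theta EW^2\le P_X(vg)/\Lambda$. From $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get

$$E\exp[\theta\{EW-W-P_X(vg)/\Lambda\}]\le1 .$$

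The statistic $U(g)$ is the average, over permutations of the sample, of means of $n_2=\lfloor n/2\rfloor$ independent copies of $W$. Jensen's inequality gives $E\exp\{n_2\theta D(g)\}\le1$. Apply Markov's inequality and $n_2\ge n/3$.

(b) For each $l\ge1$, fix a minimal $2^{-l}$-net, and let $\Pi_lg$ be a member within $2^{-l}$ of $g$. Set

$$g_0=0,\qquad g_l=\max(g_{l-1},\ \Pi_lg-2^{-l}).$$

Then $g_{l-1}\le g_l\le g$ and $g-g_l\le2^{1-l}$. Hence $0\le g_l-g_{l-1}\le2^{2-l}$.

This increment is determined by $(\Pi_1g,\dots,\Pi_lg)$. It therefore ranges over a fixed set of log-cardinality at most $S\sum_{i\le l}2^{i/2}\le4S2^{l/2}$. Apply (a) to each member with $t_l=4S2^{l/2}+l+t$. The total failure probability is at most $\sum_le^{-l-t}\le e^{-t}$.

The functional $D$ is linear and continuous in the supremum norm. Outside the failure event,

$$D(g)=\sum_{l\ge1}D(g_l-g_{l-1})\le\frac{3\Lambda}n\sum_{l\ge1}2^{2-l}t_l\le\frac{C\Lambda(S+t)}n .\qquad∎$$

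The next lemma is the construction of Steinwart and Scovel [4], adapted to the cube.

**Lemma 3** (Approximation). *Under (C1), there is $f_0\in H_\sigma$ with $|f_0|\le1$, $\|f_0\|^2\le Cm$ and $P_X(|\delta|\,|f_0-d^*|)\le Cm^{-q}$.*

*Proof.* Extend $d^*$ to $[-\sqrt p,1+\sqrt p]^p$ by composing it with the Euclidean projection onto $\mathcal X$, and set it to zero elsewhere. Let $f_0$ be the convolution of this extension with the density $\varphi(z)=(2\sigma^2/\pi)^{p/2}e^{-2\sigma^2|z|^2}$. Then $|f_0|\le1$. Since $\mathcal F\varphi(\omega)=e^{-|\omega|^2/(8\sigma^2)}$, (A1) and Plancherel's identity give $\|f_0\|^2\le Cm$.

Projection does not increase distances, so the extension equals $d^*(x)$ on the open ball of radius $\Delta(x)$ about $x\in\mathcal X$. As $\int e^{\sigma^2|z|^2}\varphi(z)\,dz=2^{p/2}$,

$$|f_0(x)-d^*(x)|\le2\int_{|z|\ge\Delta(x)}\varphi\le2^{1+p/2}e^{-\sigma^2\Delta(x)^2}.$$

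Now use (C1) with $t=\sigma^{-2}$. ∎

For $T<\infty$, let $\xi^T_{ij}$ be $\xi_{ij}$ computed from $h_T$ and the clean records. Put

$$b(x)=E(|\xi_{12}-\xi_{12}^T|\mid X_1=x),\qquad v(x)=E\{(\xi_{12}^T)^2\mid X_1=x\}.$$

For arbitrary weights $\tilde w_i$ and points $\tilde X_i\in\mathcal X$, define

$$\Omega=\sup_{|f|\le1}\Big|\frac1n\sum_i\tilde w_if(\tilde X_i)-\frac1{n(n-1)}\sum_{i\ne j}\xi_{ij}^Tf(X_i)\Big| .$$

**Proposition 1** (Oracle inequality). *Assume (C1) and $E|h(Y_1,Y_2)|<\infty$. Let $\Lambda\ge T/\pi_0^2$, $\tau\ge1$ and $\Gamma=P_X(b+v/\Lambda-|\delta|/2)_+$. With probability at least $1-e^{-\tau}$, for all $(\tilde w_i,\tilde X_i)_{i\le n}$, every minimizer $\hat f$ of (2) computed from these weights and points satisfies*

$$\mathcal E(\hat f)\le C\Big\{m^{-q}+\lambda m+\frac{\Lambda^2m}{\lambda n^2}+\frac{\Lambda\tau}n+\Gamma+\Omega\Big\}.\tag{A2}$$

*Proof.* Let $g_f=(1-d^*\bar f)/2\in[0,1]$. By (1), $\mathcal E(f)\le2P_X(|\delta|g_f)$. Define $U$ and $D$ as in Lemma 2 with $\psi=d^*(X_1)\xi_{12}^T$.

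We have $|w|\phi\{\operatorname{sgn}(w)f\}\ge|w|-w\bar f$, with equality when $|f|\le1$. Also $f_0-\bar f=2d^*(g_f-g_{f_0})$. Comparing the objective at $\hat f$ and at $f_0$ therefore gives

$$2U(g_{\hat f})+\lambda\|\hat f\|^2\le2U(g_{f_0})+\lambda\|f_0\|^2+2\Omega .\tag{A3}$$

For $\ell=1,2,\dots$, apply Lemmas 1 and 2(b) to $\{g_f:\|f\|\le\ell\sqrt m\}$, with $S=C\ell m$ and $t=\tau+1+\ell$. By a union bound, with probability at least $1-e^{-\tau-1}$,

$$D(g_f)\le C\Lambda(m+\sqrt m\|f\|+\tau)/n\quad\text{for all }f.$$

The function $E(\psi\mid X_1)$ differs from $|\delta|$ by at most $b$. On this event, therefore,

$$U(g_f)\ge\tfrac12P_X(|\delta|g_f)-\Gamma-C\Lambda(m+\sqrt m\|f\|+\tau)/n\quad\text{for all }f.$$

Lemma 2(a), applied to $-\psi$, shows that with probability at least $1-e^{-\tau-1}$,

$$U(g_{f_0})\le\tfrac32P_X(|\delta|g_{f_0})+\Gamma+3\Lambda(\tau+1)/n .$$

Insert both bounds in (A3) and use Lemma 3. Then (A2) follows from

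$$\frac{C\Lambda\sqrt m\|\hat f\|}n\le\lambda\|\hat f\|^2+\frac{C^2\Lambda^2m}{4\lambda n^2},\qquad\frac{2\Lambda m}n\le\lambda m+\frac{\Lambda^2m}{\lambda n^2}.\qquad∎$$

## APPENDIX B. PROOF OF THEOREM 1 (CONVERGENCE RATE)

Put $u=r^{1/(1+\alpha)}\in(0,1]$. Definition (3) says that

$$1/n\le r^{1/q}u^{\alpha+\gamma},\qquad\tau/n\le u^{\alpha+\gamma},\qquad k/n\le u^{\alpha+\beta},\tag{B1}$$

with equality in at least one of the three.

We have $Mu^{1-\beta}\le T\le2Mu^{1-\beta}$, so Proposition 1 applies with $\Lambda=2\pi_0^{-2}Mu^{1-\gamma}$. We bound the terms of (A2) in turn.

*Approximation and estimation.* By (4), both $m^{-q}$ and $\lambda m$ are of exact order $r$. By (B1), $\Lambda m/n\le Cr$ and $\Lambda\tau/n\le Cr$. Consequently,

$$\frac{\Lambda^2m}{\lambda n^2}=\frac{(\Lambda m/n)^2}{\lambda m}\le Cr .$$

*Truncation.* If $s=\infty$, then $b=0$. Otherwise, (C3) and $(\beta-1)(s-1)=1$ give

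$$b\le\pi_0^{-2}M^sT^{1-s}\le Cu .$$

If $s\ge2$, then $v\le\pi_0^{-4}M^2$. If $s<2$, then $v\le\pi_0^{-4}M^sT^{2-s}\le Cu^{2-\beta}$. In both cases $v/\Lambda\le Cu$. Thus $b+v/\Lambda\le C_1u$ for a constant $C_1$, and (C2) gives

$$\Gamma\le C_1u\,P\{|\delta(X)|\le2C_1u\}\le Cu^{1+\alpha}=Cr .$$

*Corruption.* A fraction at most $2k/n$ of the ordered pairs contains a corrupted record. Each such pair changes its summand by at most $2T/\pi_0^2$. Hence, for every $k$-corruption,

$$\Omega\le\frac{4kT}{n\pi_0^2}\le Cu^{\alpha+\beta}u^{1-\beta}=Cr .\qquad∎$$

*Proof of Corollary 1.* Apply Proposition 1 to the untruncated weights, with the auxiliary level $T=Mu^{1-\gamma}$ and $\Lambda=T/\pi_0^2$. Then $E\Omega\le P_Xb$, and the first four terms of (A2) are at most $C\tau r$ as above.

In case (a), $u=r$ and $\gamma=\beta$. The unconditional versions of the moment bounds above give $\Gamma\le P_Xb+P_Xv/\Lambda\le Cr$.

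In case (b), $\gamma=2$, $b\le Cu^{1+\alpha}$ and $v/\Lambda\le Cu$. Hence $P_Xb\le Cr$, and $\Gamma\le Cr$ by (C2).

In both cases Markov's inequality gives $\Omega=O_p(r)$. Since $\tau$ is arbitrary, the result follows. ∎

## APPENDIX C. PROOF OF THEOREM 2 (LOWER BOUND)

*Covariates.* Given an integer $m\ge1$, let $\zeta=1/(2\lceil m^{1/p}\rceil)\ge m^{-1/p}/4$. Choose distinct points $x_1,\dots,x_m$ in $\zeta\mathbb Z^p\cap[0,1/2]^p$, and let $x_0=(1,\dots,1)$. Give mass $w/m$ to each $x_j$, $j\ge1$, and mass $1-w$ to $x_0$.

At any other point, use the conditional outcome laws of a nearest atom. Then $\Delta$ at an atom is at least half the distance to the nearest atom with the opposite optimal treatment, if there is one. In particular, $\Delta(x_0)\ge1/4$ and $\Delta(x_j)\ge\zeta/2$.

In this appendix, $u=r^{1/(1+\alpha)}$, $w=u^\alpha/16$, and $m$ is either $1$ or $\lceil r^{-1/q}\rceil$.

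*Outcomes.* Write $y_L$ for a point with $h(y_L,y_0)=L$. After rescaling $h$, which changes only constants, we may assume that $y_1$ exists. At $x_0$, set $Y=y_1$ if $A=1$ and $Y=y_0$ if $A=-1$.

For $\theta\in\{-1,1\}^m$, let $Y=y_L$ at $x_j$ with probability $\varepsilon(1+A\theta_j\kappa)$, and $Y=y_0$ otherwise. We use two parameter choices:

$$\text{I: }(L,\varepsilon,\kappa)=(1,\tfrac12,\tfrac u2),\qquad\text{II }(s<\infty)\text{: }(L,\varepsilon,\kappa)=(u^{1-\beta},\tfrac12u^\beta,\tfrac12).$$

Both have $L\varepsilon\kappa=u/4$. Call the resulting law $P_\theta$.

*Membership in $\mathcal P$.* By monotonicity, all contrasts among $y_0,y_1,y_L$ are at most $L$ in magnitude. When $L>1$, a magnitude above $1$ requires an outcome $y_L$. Given $X_1$, this has probability at most $3\varepsilon$, and $\varepsilon L^s=1/2$. So (C3) holds with $M=3$.

Let $Q(y)=E\{h(y,Y_2)/\pi_2\}$. Then $\delta(x)$ is the difference between the two arms' conditional means of $Q(Y)$. Moreover, $Q(y)$ integrates $h(y,\cdot)$ against a measure of total mass $2$ that gives mass at least $1$ to $y_0$. Monotonicity yields

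$$Q(y_1)-Q(y_0)\ge1,\qquad L\le Q(y_L)-Q(y_0)\le4L .$$

Therefore $1\le\delta(x_0)\le3\pi_0^{-2}$ and

$$\theta_j\delta(x_j)=2\varepsilon\kappa\{Q(y_L)-Q(y_0)\}\in[u/2,\,2u].$$

It follows that $P_\theta(|\delta|\le t)\le(2t)^\alpha$, which is (C2). Also,

$$E(|\delta|\Delta^{-qp})\le3\pi_0^{-2}4^{qp}+2\cdot8^{qp}uwm^q,\qquad uwm^q\le2^q .$$

Since $z^{qp/2}e^{-z}$ is bounded, (C1) holds for $K$ sufficiently large.

*Divergences.* Suppose $\theta$ and $\theta'$ differ in one coordinate. Bounding the Bernoulli Kullback–Leibler divergence by the chi-square divergence gives

$$\mathrm{KL}(P_\theta,P_{\theta'})\le32\varepsilon\kappa^2w/m,\qquad\mathrm{TV}(P_\theta,P_{\theta'})=2\varepsilon\kappa w/m .$$

We distinguish which inequality in (B1) is an equality. In Cases 1 and 2, use choice II if $s<2$ and choice I otherwise. The $n$-sample divergence is then at most $nu^{\alpha+\gamma}/(4m)$.

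*Case 1: $1/n=r^{1/q}u^{\alpha+\gamma}$.* Take $m=\lceil r^{-1/q}\rceil$. The divergence is at most $1/4$, so by Pinsker's inequality the $n$-sample total variation is below $1/2$. Under the uniform prior on $\theta$, each $x_j$ therefore receives the wrong treatment with probability at least $1/4$. Hence at least $m/8$ atoms receive the wrong treatment with probability at least $1/8>e^{-\tau}$. On that event, $\mathcal E\ge uw/16=cr$.

*Case 2: $\tau/n=u^{\alpha+\gamma}$.* Take $m=1$. The divergence is at most $\tau/4$. For any test between two laws, the larger error probability is at least $e^{-\mathrm{KL}}/4$ [19, Theorem 2.2]. Here $e^{-\tau/4}/4>e^{-\tau}$ because $\tau\ge3$. An error costs at least $uw/2=cr$.

*Case 3: $k/n=u^{\alpha+\beta}$.* Take $m=1$, with choice II if $s<\infty$ and choice I otherwise. Then $\mathrm{TV}(P_1,P_{-1})=k/(32n)$.

Under $P_1$, replace the records in order by their maximally coupled $P_{-1}$ counterparts, stopping after $k$ changes. By Markov's inequality, the result coincides with an i.i.d. $P_{-1}$ sample with probability at least $31/32$. Under $P_{-1}$, change nothing. The two error probabilities at $x_1$ sum to at least $31/32$, so one of them exceeds $e^{-\tau}$. An error again costs at least $cr$. ∎

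## APPENDIX D. PROOF OF THEOREM 3 (ADAPTIVITY)

The following lemma is a variant of known trimmed mean bounds [12,13].

**Lemma 4.** *Let $D_1,\dots,D_N$ be i.i.d. copies of $D$ with $\|D\|_s<\infty$. Let $t>0$ and $J=k+\lceil t\rceil$. Replace at most $k$ values arbitrarily, and compute $\hat\mu$ as in Section 2.3. With probability at least $1-3e^{-t}$,*

$$|\hat\mu-ED|\le C\|D\|_s(J/N)^{1/\beta}+I(s>2)\|D\|_2\sqrt{2t/N}.$$

*Proof.* Let $B=\|D\|_s(N/J)^{1/s}$ and $\chi(z)=zI(|z|\le B)$. The number of clean values above $B$ in magnitude is binomial with mean at most $J$. By Chernoff's bound, it is at most $3J$ except with probability $e^{-(4-e)J}\le e^{-t}$.

On this event, every observed value above $B$ in magnitude is deleted. Therefore

$$\Big|N\hat\mu-\sum_l\chi(D_l)\Big|\le4JB+2kB .$$

Also $|ED-E\chi(D)|\le BJ/N$. By Bernstein's inequality, except with probability $2e^{-t}$,

$$\Big|\frac1N\sum_l\chi(D_l)-E\chi(D)\Big|\le\sqrt{2tE\chi(D)^2/N}+CBt/N .$$

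We have $E\chi(D)^2\le B^2J/N$ if $s\le2$, and $E\chi(D)^2\le\|D\|_2^2$ otherwise. Finally, $BJ/N=\|D\|_s(J/N)^{1/\beta}$. ∎

*Proof of the theorem.* We may assume $n\ge M$, because $\mathcal E\le M/\pi_0^2$ and $r\ge1/n$. By (B1), the values of $T$, $\sigma$ and $1/\lambda$ in (4) lie in $[1,n^2]$. The grid thus contains a triple within the factors allowed by Theorem 1.

Running Appendix B with $\lceil n/2\rceil$ records and confidence parameter $\tau+1$ changes only constants. So, except with probability $e^{-\tau-1}$, some fitted rule $d_0$ has $\mathcal E(d_0)\le Cr$.

Condition on the observed training records. By the independence assumption, the clean validation pairs remain i.i.d. For fitted rules $d,d'$, let

$$D=\xi_{12}\{d(X_1)-d'(X_1)\}/2,\qquad\omega=P_X(d\ne d').$$

Then $ED=\mathcal E(d')-\mathcal E(d)$, and (C3) gives $\|D\|_\ell\le C\omega^{1/\ell}$ for $1\le\ell\le s$.

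Since $u^{\alpha+\gamma}\ge n^{-1+\rho/q}$ and $\log G=O(\log\log n)$, (B1) implies $t/N\le Cu^{\alpha+\gamma}$ and $J/N\le Cu^{\alpha+\beta}$. Apply Lemma 4 to all pairs of rules, and then Young's inequality. Except with probability $3G^2e^{-t}=3e^{-\tau-2}$,

$$|\hat\mu(d,d')-ED|\le Cu\{\omega^{1/s}(u^\alpha)^{1-1/s}+\omega^{1/2}u^{\alpha/2}\}\le\tfrac12u\omega+Cr .$$

By (1) and (C2), $u\omega\le\mathcal E(d)+\mathcal E(d')+Kr$. The definition of $\hat d$ now gives

$$\tfrac12\mathcal E(\hat d)-\tfrac32\mathcal E(d_0)-Cr\le\hat\mu(d_0,\hat d)\le\max_d\hat\mu(d,d_0)\le\tfrac32\mathcal E(d_0)+Cr .$$

Thus $\mathcal E(\hat d)\le Cr$. The total failure probability is at most $(e^{-1}+3e^{-2})e^{-\tau}<e^{-\tau}$. ∎

## APPENDIX E. PROOF OF THEOREM 4 (NECESSITY OF TRUNCATION)

We construct laws under which exactly one of $m$ small subgroups benefits from treatment. A single large outcome in another subgroup can produce the same outcome totals, and (2) cannot distinguish the two situations.

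*Construction.* Use the covariate design of Appendix C, now with

$$m=\lceil n^{\rho_0/\bar q}\rceil,\qquad u=m^{(1-\bar q)/(1+\alpha)},\qquad w=u^\alpha/2 .$$

Put $N=nw/(2m)$, $\varepsilon=1/(mN)$ and $L=8Nu$. The definition of $\rho_0$ gives $m^\beta u^{-(\alpha+\beta)}=m^{\bar q/\rho_0}\asymp n$. Hence

$$N\asymp m^{\beta-1}u^{-\beta},\qquad\varepsilon L=8u/m,\qquad\varepsilon L^s\asymp1 .$$

Constants in this appendix do not depend on $K$ or $M$. Take $n$ so large that $m\ge4$ and $\varepsilon\le1/2$.

For $j\in\{1,\dots,m\}$ and $\theta\in[3,4]$, define $P_{j,\theta}$ as follows. At $x_0$, let $Y=A-10$. At $x_l$ with $l\ge1$, let

$$Y=2u\ \text{ if }A=-1,\qquad Y=O+\theta uI(l=j)\ \text{ if }A=1 .$$

Here $O$ is uniform on $[0,L]$ with probability $\varepsilon$ and is zero otherwise.

*Membership in $\mathcal P$.* Condition (C3) follows from $\varepsilon L^s\le C$. Since $\delta$ is twice the conditional mean difference and $EO\le u$,

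$$\delta(x_0)=4,\qquad\delta(x_j)\in[2u,6u],\qquad\delta(x_l)\in[-4u,-2u]\quad(l\ne0,j).$$

This gives (C2).

For $l\ne0,j$, we have $\Delta(x_l)\ge|x_l-x_j|/2$. The contribution of $x_1,\dots,x_m$ to (C1) is therefore at most

$$\frac{12uw}m\sum_{z\in\mathbb Z^p\setminus\{0\}}e^{-\zeta^2|z|^2/(4t)}\le C\,\frac{uw}m\Big(\frac t{\zeta^2}\Big)^{\bar qp/2}\le Ct^{\bar qp/2}.$$

The first inequality holds because $\bar q\ge1$ and the sum is $O\{(t/\zeta^2)^{p/2}\}$ for $t\ge\zeta^2$ and $O(e^{-\zeta^2/(4t)})$ otherwise. The atom $x_0$ contributes at most $4e^{-1/(16t)}$. Since $\bar q\ge q$, (C1) follows for $t\le1$. For $t>1$, it follows from $|\delta|\le6$.

*Reduction to totals.* The law of the design $(X_i,A_i)_{i\le n}$ does not depend on $(j,\theta)$. Let $n_l$ be the number of treated patients at $x_l$, so that $En_l=N\ge cm^{\beta-1}$. By Chernoff's bound, with probability tending to one, $N/2\le n_l\le2N$ for all $l\ge1$ and more than $n/3$ patients are at $x_0$. Condition on such a design.

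Let $S_l$ be the total treated outcome at $x_l$, and let $S=(S_1,\dots,S_m)$. For $j\ne l$, let $B_{jl}=B_{lj}$ be the set on which

$$S_j\in[3un_j,4un_j],\qquad S_l\in[3un_l,4un_l],$$

and all other totals vanish. On $B_{jl}$, we have $\sum_iY_i<-3n+2n+16N\le0$, so the sample mean $\bar Y$ is negative.

The CWL weights are $w_i=4nA_i(Y_i-\bar Y)/(n-1)$. Outcomes away from $x_0$ are nonnegative, so $\operatorname{sgn}w_i=A_i$ for these patients. Their losses are then linear in $Y_i-\bar Y$. The outcomes at $x_0$ and in the control arm are fixed by the design. Thus, on the union of the sets $B_{jl}$, the objective (2) and the fitted rule are functions of $S$ alone.

*Probability of an error.* Let $\bar P_j$ be the conditional law of the sample under $P_{j,\theta}$, averaged over $\theta$ uniform on $[3,4]$. Fix $l\ne j$. The probability that exactly one $O$ is nonzero, and that it occurs at $x_l$, is at least

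$$n_l\varepsilon(1-\varepsilon)^{2mN}\ge\frac1{32m}.$$

This value of $O$ falls in $[3un_l,4un_l]\subset[0,L]$ with probability $un_l/L\ge1/16$. Given these events, $S$ is uniform on $B_{jl}$. The law of $S$ under $\bar P_j$ therefore dominates

$$\frac1{512m}\sum_{l\ne j}\mathrm{Unif}(B_{jl}).$$

For each $S\in B_{jl}$, the decision at $x_j$ is wrong either under index $j$ or under index $l$. Summing over unordered pairs gives

$$\frac1m\sum_{j=1}^m\bar P_j(\text{some }x_l,\ l\ge1,\text{ receives the wrong treatment})\ge\frac1m\binom m2\frac1{512m}\ge\frac1{2048}.$$

After averaging over designs, some $P_{j,\theta}$ has error probability at least $c$. Each error costs at least $2uw/m=m^{-\bar q}\ge cn^{-\rho_0}$.

Finally, $\gamma=\beta$ for $s<2$. Thus $\rho_0<\rho$ is equivalent to $\alpha(\beta-1)/(1+\alpha)>\bar q/q$. Substituting $\beta-1=1/(s-1)$ gives the stated condition on $s$. ∎
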